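# Linear Complementarity Problems Solvable by a Short Sequence of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian proved that one linear program solves a feasible linear complementarity problem whose matrix is a suitable quotient $Z_2Z_1^{-1}$ of Z-matrices. We extend this theorem to two-sided factorizations, in which $k$ indices are treated by a left factor and the others by a right factor. Given the factorization, at most $k+1$ linear programs and $k$ systems of linear equations find a solution or show that there is none. The case $k=0$ is Mangasarian's theorem. Solvability becomes NP-complete if the two factors may overlap. For rational P-matrices in the new class, the problem is solved in polynomial time without knowledge of the factorization or of the $k$ indices. This follows from a decomposition theorem that also covers Hessenberg P-matrices and P-matrices whose graph is a forest.

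---

Given a real $n\times n$ matrix $M$ and a vector $q\in R^n$, the linear complementarity problem asks for $z$ with

(1) $\quad w=Mz+q\ge0,\quad z\ge0,\quad z^Tw=0.$

A Z-matrix is a square matrix with no positive entry off the diagonal. The matrix $M$ is called *hidden Z* if there are Z-matrices $Z_1,Z_2$ and vectors $r,s$ such that

(2) $\quad MZ_1=Z_2,\quad r^TZ_1+s^TZ_2>0,\quad (r,s)\ge0.$

Mangasarian [13, Theorem 1] showed that in this case, with $p=r+M^Ts$, the linear program

(3) $\quad$ minimize $p^Tz$ subject to $Mz+q\ge0,\ z\ge0$

solves (1) whenever it is feasible. Cottle and Pang [6] explained this by least elements. Mangasarian later gave conditions involving $q$ [14]. These hold whenever (1) has a nondegenerate vertex solution, but do not provide a method for finding $p$.

Other tractable classes were found by different means. Pang and Chandrasekaran [18] solved (1) by parametric pivoting when $M$ is a P-matrix, that is, has positive principal minors, and $M^T$ is hidden Z. Their approach is extended in [4,1]. Gärtner and Sprecher [10] treated Hessenberg P-matrices by dynamic programming, and showed that these lie in neither of the two preceding classes. For sufficient matrices, the recent interior point bounds of E.-Nagy and Végh [8] and of Ma, Végh and Vladu [12] grow as a power of the optimized handicap of $M$, which can be exponential in the input length.

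Our main result (Theorem 1) replaces (2) by a two-sided condition. Its simplest instance (Theorem 2) is that

$$\begin{pmatrix}I&0\\0&A\end{pmatrix}M\begin{pmatrix}X&0\\0&I\end{pmatrix}$$

is a Z-matrix, where $A$ and $X$ are Z-matrices with nonnegative inverses. The full class contains the classes of [13] and [18]. It also contains open sets of P-matrices that belong to neither and have arbitrarily large optimized handicap. In general more than one linear program is used, and no fixed $p$ in (3) would suffice. We then prove a decomposition theorem for rational P-matrices (Theorem 3). It yields one polynomial algorithm, with input $M$ and $q$ only, for all P-matrices of Theorem 1 and for a class containing that of [10] (Theorem 4). We do not claim to cover the positive semidefinite case or the extensions in [4,1].

We write $N=\{1,\dots,n\}$, $e$ for a vector of ones, $y^\pm=\max(\pm y,0)$, and $y\wedge y'$ for the componentwise minimum. A single subscript on a matrix selects rows. The Schur complement of $M_{\gamma\gamma}$ in $M$ is $M/\gamma$, indexed by $N\setminus\gamma$.

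The following facts are standard [9,7]. A Z-matrix $C$ is a P-matrix if and only if $C^{-1}\ge0$, and if and only if $r^TC>0$ for some $r\ge0$. It is then called a K-matrix. Transposes, principal submatrices and Schur complements preserve both the P-property and the K-property. If $M$ is a P-matrix, then (1) has exactly one solution for each $q$, and $z_i(Mz)_i\le0$ for all $i$ implies $z=0$.

**THEOREM 1:** Partition $N$ into $\alpha$ and $\beta$, either of which may be empty, and let $k=|\beta|$. Let

$$W=\begin{pmatrix}X&U_1&V_1\\ Y&U_2&V_2\\ E&B&A\end{pmatrix}$$

have block rows indexed by $\alpha,\alpha,\beta$ and block columns indexed by $\alpha,\beta,\beta$. Let $X,Y,A,B$ be Z-matrices and let the other five blocks be nonpositive. Suppose that, for some matrix $T$ and vectors $(r,s,u)\ge0$,

(4) $\quad W\begin{pmatrix}T\\ I_\beta\\ -M_\beta\end{pmatrix}=\begin{pmatrix}I_\alpha\\ M_\alpha\\ 0\end{pmatrix},$

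(5) $\quad r^TX+s^TY+u^TE>0,\qquad r^TV_1+s^TV_2+u^TA>0.$

Choose any $g>0$ in $R^n$ and put

(6) $\quad p=T^Tg_\alpha+(I_\beta-M_\beta)^Tg_\beta.$

Then for every $q$, by solving at most $k$ linear programs in $n+1$ variables and at most $k$ systems of linear equations, one either shows that (1) has no solution or finds a set $\sigma\subseteq\beta$ with the following property. The linear program

(7) $\quad$ minimize $p^Tz$ subject to $w=Mz+q\ge0,\ z\ge0,\ w_\sigma=0,\ z_{\beta\setminus\sigma}=0$

is feasible if and only if (1) is solvable. In that case (7) has a unique optimal solution, which solves (1) and minimizes $p^Tz$ over all solutions of (1). For given rational $M,q,W,T,g$, the whole computation takes polynomial time.

The proof passes to a piecewise linear system of inequalities. For $y\in R^n$ put

$$b=\begin{pmatrix}V_1q_\beta\\ q_\alpha+V_2q_\beta\\ Aq_\beta\end{pmatrix},\qquad F(y)=W\begin{pmatrix}y_\alpha\\ y_\beta^+\\ -y_\beta^-\end{pmatrix}+b,\qquad S=\{y\mid F(y)\ge0\}.$$

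Each row $\rho$ of $W$ carries an index in $N$, which we call its *label*. An index in $\alpha$ labels two rows, and an index in $\beta$ labels one. By the sign conditions, $F_\rho$ is nonincreasing in every variable other than that of its label. Thus

(8) $\quad F_\rho(y')\ge F_\rho(y)$ whenever $y'\le y$, $y'_i=y_i$, and $\rho$ has label $i$.

In particular $F(y\wedge y')\ge F(y)\wedge F(y')$ for all $y,y'$. We need three lemmas.

**LEMMA 1:** The equations

(9) $\quad W\begin{pmatrix}t\\ z_\beta\\ -w_\beta\end{pmatrix}+b=\begin{pmatrix}z_\alpha\\ w_\alpha\\ 0\end{pmatrix}$

hold if and only if $w=Mz+q$ and $t=Tz$.

Proof: Sufficiency follows from (4) and the definition of $b$. Let $D_r,D_s,D_u$ be the diagonal matrices with diagonals $r,s,u$. By (5), the Z-matrix

$$W_0=\begin{pmatrix}D_rX+D_sY&D_rV_1+D_sV_2\\ D_uE&D_uA\end{pmatrix}$$

has positive column sums, so it is a K-matrix. Hence $(E\ \ A)$ has rank $k$. Each equation in the first two blocks of (9) contains a variable $z_i$ or $w_i$ that occurs in no other equation. So (9) consists of $n+|\alpha|$ independent equations in $2n+|\alpha|$ unknowns. Its solution set has dimension $n$, and therefore equals the $n$-dimensional affine set already found. □

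The next lemma adapts the least element argument of [19,6].

**LEMMA 2:** Let $z\ge0$, $w=Mz+q\ge0$ and $z_\beta^Tw_\beta=0$. Then $y(z)=(Tz,\,z_\beta-w_\beta)$ lies in $S$ and determines $z$. If $S$ is nonempty, it has a least element $y^*$, and $y^*=y(z^*)$ for a solution $z^*$ of (1).

Proof: For $y=y(z)$ we have $y_\beta^+=z_\beta$ and $y_\beta^-=w_\beta$. Hence $F(y)=(z_\alpha,w_\alpha,0)$ by Lemma 1, which proves the first assertion.

If $y\in S$, then $F(y\wedge0)\ge 0\wedge b$, that is, $F(y\wedge0)-b\ge-b^+$. The left side involves only the first and third block columns of $W$. Multiply by $(r^T,s^T,u^T)$. By (5), a fixed positive combination of the nonpositive components of $y\wedge0$ is bounded below. So $S$ is bounded below. It is also closed, and closed under $\wedge$. If it is nonempty, a minimizer $y^*$ of $e^Ty$ on $S$ exists and is the least element.

For each $i$, some row with label $i$ vanishes at $y^*$. Otherwise, by (8), $y_i^*$ could be lowered within $S$. Put $z_\beta^*=(y_\beta^*)^+$ and $w_\beta^*=(y_\beta^*)^-$, and let $z_\alpha^*,w_\alpha^*$ be the first two blocks of $F(y^*)$. These vectors are nonnegative and complementary, and the third block of $F(y^*)$ is zero. Lemma 1 gives $w^*=Mz^*+q$ and $y^*=y(z^*)$. □

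For $k>0$ the set $S$ need not be convex, so we must find an orthant containing $y^*_\beta$. For $\sigma\subseteq\beta$ let $\tau=\beta\setminus\sigma$ and

$$\Omega=\{y\mid y_\sigma\ge0,\ y_\tau\le0\}.$$

On $\Omega$ we have $F(y)=Gy+b$, where $G$ consists of $n$ columns of $W$. The linear program

(10) $\quad$ minimize $\theta$ subject to $Gy+b+\theta e\ge0,\ y\in\Omega,\ \theta\ge0$

is feasible and bounded. Let $(\hat y,\hat\theta)$ be an optimal solution.

**LEMMA 3:** Suppose that $y_\sigma\ge0$ for all $y\in S$. If $\hat\theta=0$, then $S$ is nonempty and $y^*\in\Omega$. If $\hat\theta>0$, then $\hat y$, an optimal dual solution of (10), and at most one system of linear equations either show that $S$ is empty or give an index $j\in\tau$ with $y_j>0$ for all $y\in S$.

Proof: If $\hat\theta=0$, then $\hat y\in S$, so $y^*_\tau\le\hat y_\tau\le0$ and $y^*\in\Omega$.

Let $\hat\theta>0$. Let $\lambda\ge0$ be optimal multipliers for the first group of constraints in (10), and put $c=G^T\lambda$. Duality gives

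(11) $\quad e^T\lambda=1,\quad c_\alpha=0,\quad c_\sigma\le0,\quad c_\tau\ge0,\quad c_l\hat y_l=0\ \ (l\in N).$

Moreover, if $\lambda_\rho>0$, then $F_\rho=-\hat\theta$ at every optimal point of (10). Let $J$ be the nonempty set of labels of these rows. We first show that

(12) $\quad y_J>\hat y_J$ for all $y\in S$.

The point $y'=y\wedge\hat y$ lies in $\Omega$ and satisfies $F(y')\ge-\hat\theta e$. So $(y',\hat\theta)$ is optimal. Let $\rho$ have label $i$ and $\lambda_\rho>0$. If $y_i\le\hat y_i$, then (8) gives $-\hat\theta=F_\rho(y')\ge F_\rho(y)\ge0$, which is false. This proves (12).

If $l\notin J$, then every term of $c_l=\sum_\rho\lambda_\rho G_{\rho l}$ is nonpositive. Therefore an index $j$ with $c_j>0$ lies in $J$, and by (11) it satisfies $j\in\tau$ and $\hat y_j=0$. By (12) it is an index of the required kind.

It remains to treat the case $c\le0$. For $i\in J$ define

$$\Phi_i(y)=\sum_{\rho\text{ with label }i}\lambda_\rho F_\rho(y)-c_iy_i .$$

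Since $c_i<0$ only if $i\in\sigma$, we have $\Phi_i\ge0$ on $S$. Also $\Phi_i(\hat y)<0$, and $\Phi_i$ has property (8) with label $i$. These functions are affine on $\Omega$. A variable $y_l$ with $l\notin J$ occurs in their affine expressions only if $c_l<0$, and then $l\in\sigma$ and $\hat y_l=0$.

The coefficients of $y_J$ in these expressions form a Z-matrix $L$ with zero column sums. For small $\varepsilon>0$ the matrix $I-\varepsilon L$ is column stochastic. So there is a nonzero $v\ge0$ with $Lv=0$. It is found by solving the stationary equations on one closed communicating class. Extend $v$ by zeros to $N$, and let

$$\bar\eta=\min\{-\hat y_j/v_j\mid j\in\tau,\ v_j>0\},$$

with $\bar\eta=\infty$ if there is no such $j$. We claim that

(13) $\quad y_J>(\hat y+\eta v)_J$ for all $y\in S$ and all finite $\eta\in[0,\bar\eta]$.

Suppose this fails for some $y\in S$. By (12) there is a first $\eta$ at which it fails. At this value $y_J\ge(\hat y+\eta v)_J$, with equality at some $i\in J$. Put $y'=y\wedge(\hat y+\eta v)$. Both $y'$ and $\hat y+\eta v$ lie in $\Omega$. They agree on $J$, and both vanish at every $l\notin J$ with $c_l<0$. Hence

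$$0\le\Phi_i(y)\le\Phi_i(y')=\Phi_i(\hat y+\eta v)=\Phi_i(\hat y)+\eta(Lv_J)_i=\Phi_i(\hat y)<0 .$$

This contradiction proves (13). If $\bar\eta=\infty$, then (13) shows that $S$ is empty. Otherwise an index $j$ attaining $\bar\eta$ satisfies $y_j>0$ on $S$. □

Proof of Theorem 1: Start with $\sigma=\emptyset$. While $\sigma\ne\beta$, solve (10) and apply Lemma 3. If $\hat\theta=0$, stop with the current $\sigma$. If $S$ is shown to be empty, then (1) has no solution by Lemma 2. Otherwise add the index $j$ to $\sigma$. The hypothesis of Lemma 3 is preserved, and there are at most $k$ rounds. Unless unsolvability has been reported, the final $\sigma$ satisfies $y^*\in\Omega$ whenever $S$ is nonempty.

If (7) is feasible, then $S$ is nonempty and (1) is solvable, by Lemma 2. If (1) is solvable, then $y^*$ exists and lies in $\Omega$, so $z^*$ is feasible for (7). Now let $z$ be feasible for (7) or a solution of (1). By (6),

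$$p^Tz=g^Ty(z)+g_\beta^Tq_\beta\ \ge\ g^Ty^*+g_\beta^Tq_\beta=p^Tz^*.$$

Equality holds only if $y(z)=y^*$, that is, $z=z^*$.

The coefficients of each program (10) come from $W$ and $b$, so their length does not grow from round to round. The time bound follows from the polynomial solvability of linear programming. □

Remark 1: Enlarging an index set that never has to shrink is the idea of Chandrasekaran [3] and of [18]. A related outer iteration is used for double obstacle problems in [2]. Here one linear program accounts for all changes of basis within $\alpha$ between two enlargements. The step (13) makes it unnecessary to assume that $M$ is a P-matrix or that $y^*$ depends continuously on $q$.

Two cases of Theorem 1 are easy to state. The first is Mangasarian's theorem.

**THEOREM 2:** The hypotheses of Theorem 1 hold in each of the following cases.

(a) $M$ satisfies (2). Here $k=0$, one may take $p=r+M^Ts$, and (7) is (3).

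(b) There are K-matrices $X$ and $A$, indexed by $\alpha$ and $\beta$ respectively, such that

(14) $\quad\begin{pmatrix}I&0\\0&A\end{pmatrix}M\begin{pmatrix}X&0\\0&I\end{pmatrix}$

is a Z-matrix.

Proof: (a) The Z-matrix $D_rZ_1+D_sZ_2=(D_r+D_sM)Z_1$ has positive column sums, so $Z_1$ is nonsingular. Take $\beta=\emptyset$, $X=Z_1$, $Y=Z_2$, $T=Z_1^{-1}$ and $g=Z_1^Tr+Z_2^Ts$.

(b) Write (14) as $\begin{pmatrix}Y&U_2\\E&B\end{pmatrix}$. Then (4) holds with $U_1=V_1=V_2=0$ and $T=(X^{-1}\ \ 0)$. Condition (5) holds with $s=0$, $u^T=e^TA^{-1}$ and $r^T=(e^T-u^TE)X^{-1}$. □

Remark 2: No fixed objective in (3) can replace the procedure of Theorem 1. Let

$$M=\begin{pmatrix}-1&1\\-2&1\end{pmatrix},\qquad A=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$

Then $AM$ is a Z-matrix, so Theorem 2(b) applies with $\alpha=\emptyset$. For $q=(1,1)$ the only solution of (1) is $z=0$. If it is the only optimal solution of (3), then $p>0$. For $q=(-1,0)$ the only solution of (1) is $(1,2)$, but the feasible point $(0,1)$ is cheaper for every $p>0$.

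Remark 3: The factors in (14) must act on disjoint index sets, unless P = NP. For arbitrary $M$ and $q$, put $\tilde q=(q,0)$ and

$$\tilde M=\begin{pmatrix}M&M^+\\ I&I\end{pmatrix},\qquad A=\begin{pmatrix}I&-M^+\\0&I\end{pmatrix},\qquad X=\begin{pmatrix}I&0\\-I&I\end{pmatrix}.$$

Then $A$ and $X$ are K-matrices, and $A\tilde MX=\mathrm{diag}(-M^-,I)$ is a Z-matrix. A solution $(z,z')$ of the problem with data $\tilde M,\tilde q$ satisfies $z'^T(z+z')=0$, so $z'=0$. Its solutions are thus exactly the pairs $(z,0)$ with $z$ solving (1). Solvability of (1) is NP-complete [5]. It therefore remains so when K-matrices $A,X$ are supplied for which $AMX$ is a Z-matrix.

Remark 4: The enlargement of the known classes has nonempty interior in every order $n\ge6$. For $a\ge2$ let

$$H=\begin{pmatrix}1&-a&-a^2\\0&1&a\\a&0&1\end{pmatrix},\quad X=\begin{pmatrix}1&0&0\\0&1&-a\\-a&0&1\end{pmatrix},\quad HX=\begin{pmatrix}1+a^3&-a&0\\-a^2&1&0\\0&0&1\end{pmatrix}.$$

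Here $H$ is a P-matrix and $X$ is a K-matrix. The matrix $M_0=\mathrm{diag}(H,H^T,I)$ satisfies Theorem 2(b) with $\alpha=\{1,2,3\}$ and $A=\mathrm{diag}(X^T,I)$. Consider the matrices $M$ sufficiently close to $M_0$ that have no zero entry and make all off-diagonal entries of (14) negative. They form a nonempty open set of P-matrices, none of them Hessenberg.

If $M$ is a P-matrix and $M^T$ is hidden Z, there is a $d>0$ with $M_{\gamma\gamma}^{-1}d_\gamma\ge0$ for all nonempty $\gamma$ [18]. For $M_0$, the sets $\gamma=\{2,3\}$ and $\gamma=\{1,2,3\}$ require

$$d_2\ge ad_3,\qquad d_3\ge ad_1+a^2d_2 .$$

This is impossible, and remains so after a small change of the coefficients. The indices $4,5,6$ give the same contradiction for the transpose. So neither $M$ nor $M^T$ is hidden Z.

The handicap of $M$ is the least $\kappa\ge0$ such that, for every $z$, the products $z_i(Mz)_i$ have a nonnegative sum after the positive ones are multiplied by $1+4\kappa$. The optimized handicap [8] is its infimum over positive row scalings. For $H$, the vectors $(a/2,1,0)$, $(0,-a/2,1)$ and $(1,a^2/2,-a/2)$ give as products the three cyclic shifts of $(-a^2/4,1,0)$. Given a row scaling of $M$, choose the vector whose negative product receives the largest of the first three scale factors, and extend it by zeros. For $M$ close to $M_0$ this gives $1+4\kappa\ge a^2/5$. The optimized handicap is therefore at least $(a^2-5)/20$.

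Like Mangasarian's theorem, Theorem 1 uses the factorization. For P-matrices we now dispense with it and enlarge the class further. Define a directed graph $D(M)$ on $N$ as follows. For $j\ne i$ there is an arc $j\to i$ if the numbers

$$(M/\gamma)_{ji},\qquad \gamma\subseteq N\setminus\{i,j\},$$

include both a positive and a negative one. For example, $D(M)$ has no arcs when $M$ is a K-matrix.

**THEOREM 3:** There is an algorithm, with rational $M$ and $q$ as its only input, that solves (1) in polynomial time whenever $M$ is a P-matrix with the following property. For every strongly connected component $\Gamma$ of $D(M)$ and every $\gamma\subseteq N\setminus\Gamma$, the matrix $(M/\gamma)_{\Gamma\Gamma}$ or its transpose is hidden Z.

The algorithm neither tests this hypothesis nor computes all of $D(M)$. It finds only those arcs that obstruct its progress. Two further lemmas are needed. The case $\beta=\emptyset$ of the first goes back to Pang [16].

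**LEMMA 4:** Let $M$ be a P-matrix satisfying the hypotheses of Theorem 1. Let $\gamma,\delta$ be disjoint, with $\delta$ nonempty, and put $H=(M/\gamma)_{\delta\delta}$. If $\delta\subseteq\alpha$, then $HX'$ is a Z-matrix for some K-matrix $X'$. If $\delta\subseteq\beta$, then $X'H$ is a Z-matrix for some K-matrix $X'$.

Proof: For $\xi\in[0,1]^n$, form an $n\times n$ Z-matrix $W(\xi)$ from $W$. For $i\in\alpha$, combine the rows $i$ of the first and second block rows with weights $1-\xi_i$ and $\xi_i$. For $j\in\beta$, combine the columns $j$ of the second and third block columns with weights $\xi_j$ and $1-\xi_j$.

Suppose $W(\xi)y=0$. Put $t=y_\alpha$, and put $z_j=\xi_jy_j$ and $w_j=-(1-\xi_j)y_j$ for $j\in\beta$. Define $z_\alpha,w_\alpha$ by the first two blocks of (9) with $q=0$. Then all of (9) holds, so $w=Mz$ and $t=Tz$. For $i\in\alpha$ we have $(1-\xi_i)z_i+\xi_iw_i=0$. Thus $z_iw_i\le0$ for all $i\in N$, which gives $z=w=0$ and $y=0$. So every $W(\xi)$ is nonsingular.

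Since $W_0$ is nonsingular, $r+s>0$ and $u>0$. For $\xi_\beta=0$ and $\xi_i=s_i/(r_i+s_i)$ on $\alpha$, the matrix $W(\xi)$ is a positive row scaling of $W_0$, hence a K-matrix. The set of $\xi$ giving K-matrices is open, by the criterion of positive minors. It is closed, by the criterion of a nonnegative inverse. So it is the whole cube.

Let $P$ and $Q$ be the matrices $W(\xi)$ for the indicator vectors of $\gamma$ and $\gamma\cup\delta$. Put $\pi=N\setminus\delta$. Then $X'=P/\pi$ and $Y'=Q/\pi$ are K-matrices. Any $z_\delta$ extends to a pair $z$, $w=Mz$ with $w_\gamma=0$ and $z_{\pi\setminus\gamma}=0$, and then $w_\delta=Hz_\delta$. Put $y=(Tz,\,z_\beta-w_\beta)$.

If $\delta\subseteq\alpha$, then (9) gives $(Py)_\pi=(Qy)_\pi=0$, $(Py)_\delta=z_\delta$ and $(Qy)_\delta=w_\delta$. Hence $z_\delta=X'y_\delta$ and $w_\delta=Y'y_\delta$, so $HX'=Y'$.

If $\delta\subseteq\beta$, then $P$ and $Q$ have the same columns in $\pi$, and (9) gives

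$$P_{N\pi}y_\pi+Q_{N\delta}z_\delta-P_{N\delta}w_\delta=0 .$$

Eliminating $y_\pi$ gives $Y'z_\delta=X'w_\delta$, so $X'H=Y'$. □

In particular, suppose $M$ is a P-matrix and $M^T$ is hidden Z. Lemma 4, applied to $M^T$, gives a K-matrix $A$ such that $AM$ is a Z-matrix. So Theorem 2(b) covers the class of [18].

For a P-matrix, let $x(q)=z-w$, where $z,w$ solve (1). The next lemma reads the arcs of $D(M)$ as failures of monotonicity. Sign conditions of a similar kind are used for network flows in [11].

**LEMMA 5:** Let $M$ be a P-matrix and $j\ne i$. Then $x_j$ is everywhere nondecreasing in $q_i$ if and only if $(M/\gamma)_{ji}\ge0$ for all $\gamma\subseteq N\setminus\{i,j\}$. It is everywhere nonincreasing in $q_i$ if and only if all these numbers are nonpositive.

Proof: For $\mu\subseteq N$, the vectors $q$ whose solution has $w_\mu=0$ and $z_{N\setminus\mu}=0$ form a closed convex cone with nonempty interior. These cones cover $R^n$, and $x$ is linear on each. Consider the coefficient of $q_i$ in $x_j$ on such a cone. It is zero if $i\notin\mu$.

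If $i\in\mu$, eliminate the variables in $\gamma=\mu\setminus\{i,j\}$, and denote the entries of $M/\gamma$ by $h_{lm}$. The coefficient is

$$\frac{h_{ji}}{h_{ii}}\ \text{ if }j\notin\mu,\qquad \frac{h_{ji}}{h_{ii}h_{jj}-h_{ij}h_{ji}}\ \text{ if }j\in\mu .$$

Both denominators are positive, and every $\gamma\subseteq N\setminus\{i,j\}$ occurs. Both assertions follow. □

Proof of Theorem 3: Call $H=(M/\gamma)_{\delta\delta}$ *local* if $\delta$ lies in one strongly connected component $\Gamma$ of $D(M)$ and $\gamma$ is any set disjoint from $\delta$. We first solve problems with local matrices. By the quotient formula for Schur complements,

$$H=(H_0/(\gamma\cap\Gamma))_{\delta\delta},\qquad H_0=(M/(\gamma\setminus\Gamma))_{\Gamma\Gamma}.$$

Apply Theorem 2(a) and Lemma 4 to $H_0$ or to $H_0^T$. We obtain a K-matrix $X$ such that $HX$ or $H^TX$ is a Z-matrix. After scaling its columns by the positive vector $X^{-1}e$, we have $Xe=e$. Conversely, any Z-matrix with $Xe=e$ is a K-matrix. So a suitable $X$ is found by solving at most two systems of linear inequalities, an idea due to Pang [17]. Theorems 1 and 2(b), with $\alpha$ or $\beta$ empty, then solve any rational problem with matrix $H$ in polynomial time.

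Next we remove degeneracy. Scale $M$ and $q$ to be integral. The number $\Delta=n!\max(1,\max_{i,j}|m_{ij}|)^n$ bounds the absolute values of all minors of $M$. Put $\varepsilon=1/(2\Delta)$ and $q'=q+(\varepsilon,\dots,\varepsilon^n)$.

If $C$ consists of $n-1$ independent columns of $(I\ \ {-M})$, then $\det(C\ \ q')$ is a polynomial in $\varepsilon$ with integer coefficients. The coefficients of $\varepsilon,\dots,\varepsilon^n$ are at most $\Delta$ in absolute value and are not all zero. So the determinant is nonzero and has the sign of its first nonzero coefficient. By Cramer's rule, a complementary basis feasible for $q'$ is feasible for $q$. We may therefore replace $q$ by the integral vector $(2\Delta)^nq'$. For every nonempty $\Theta\subseteq N$ we then have

(15) $\quad q_\Theta$ is not in the span of fewer than $|\Theta|$ columns of $(I\ \ {-M_{\Theta\Theta}})$.

Otherwise, adjoining the unit columns outside $\Theta$ would place $q$ in the span of fewer than $n$ columns of $(I\ \ {-M})$.

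The algorithm maintains a subgraph $D'$ of $D(M)$ on $N$, initially without arcs, and works in passes. At the start of a pass, order the strongly connected components of $D'$ so that no arc leads from an earlier component to a later one. List the indices component by component. The pass solves the principal subproblems on successive initial segments of this list.

Let $i$ be the next index and let $\Theta$ be the segment ending at $i$. Let $\delta$ be the part of $\Theta$ in the component of $i$ in $D'$, and put $\pi=\Theta\setminus\delta$. Let $x(\theta)$ be the vector $z-w$ for the problem with matrix $M_{\Theta\Theta}$ and vector $q_\Theta+\theta e^i$, where $e^i$ is the $i$th unit vector. Extend the solution of the preceding subproblem by $z_i=0$. This gives $x(\theta_0)$, where $\theta_0$ is the least nonnegative integer making $w_i\ge0$. Its length is polynomial. We seek $x(0)$.

Say that $\sigma\subseteq\pi$ *fits* $\theta$ if $x_\sigma(\theta)\ge0$ and $x_{\pi\setminus\sigma}(\theta)\le0$. This can be tested in polynomial time. Impose $w_\sigma=0$ and $z_{\pi\setminus\sigma}=0$, and solve the remaining complementarity problem on $\delta$. Its matrix $(M/\sigma)_{\delta\delta}$ is local, because $D'\subseteq D(M)$. Both this problem and the problem on $\Theta$ have unique solutions. Hence $\sigma$ fits $\theta$ exactly when the result satisfies $z_\sigma\ge0$ and $w_{\pi\setminus\sigma}\ge0$. In that case the test also returns $x(\theta)$.

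Call $\theta$ *critical* if a component of $x(\theta)$ vanishes. Only one component can vanish. Otherwise $q_\Theta$ would lie in the span of $e^i$ and $|\Theta|-2$ other columns, contrary to (15). At a critical value,

$$\det(C\ \ q_\Theta)+\theta\det(C\ \ e^i)=0$$

for some $|\Theta|-1$ columns $C$ of a complementary basis. The first determinant is a nonzero integer, and the second is an integer of absolute value at most $\Delta$. Distinct critical values therefore differ by at least $\Delta^{-2}$.

Begin with $\theta=\theta_0$ and a set $\sigma$ that fits it. If $\sigma$ fits $0$, the subproblem is solved. Otherwise bisect on the multiples of $1/(2\Delta^2)$ in $[0,\theta]$, always keeping an upper endpoint that $\sigma$ fits and a lower endpoint that it does not fit. This gives adjacent multiples $\theta'<\theta''$ such that $\sigma$ fits $\theta''$ but not $\theta'$.

The interval $[\theta',\theta'']$ contains at most one critical value. By continuity of $x$, exactly one index $j\in\pi$ has the wrong sign at $\theta'$. Changing the membership of $j$ in $\sigma$ gives a set that fits $\theta'$, and we find $j$ by trying all of $\pi$. Make this change, put $\theta=\theta'$, and repeat.

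When $j$ leaves $\sigma$ we have $x_j(\theta')<0\le x_j(\theta'')$. When it enters we have $x_j(\theta')>0\ge x_j(\theta'')$. If the same $j$ changes twice while index $i$ is being processed, then $x_j$ is neither nonincreasing nor nondecreasing in $q_i$. By Lemma 5, $j\to i$ is an arc of $D(M_{\Theta\Theta})$, and hence of $D(M)$. It is not in $D'$, since $j$ lies in an earlier component than $i$. In this event, add the arc to $D'$ and begin a new pass.

There are at most $n(n-1)+1$ passes. Each treats at most $n$ subproblems, and each subproblem needs at most $|\pi|+1\le n$ bisections. Every bisection makes polynomially many tests on data of polynomial length. The last pass ends with the solution for $\Theta=N$. □

Remark 5: Solving principal subproblems of increasing order is a classical device [20], also used in [10]. Restarting when a failed run reveals information about $M$ is similar in spirit to the rescaling method of [8]. The hypothesis of Theorem 3 was used only to solve local problems. For an arbitrary rational P-matrix, the proof therefore reduces (1) in polynomial time to polynomially many problems with local matrices.

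We finish with two classes that satisfy the hypothesis of Theorem 3. A *path* from $j$ to $i$ is a sequence of distinct indices $j=l_0,l_1,\dots,l_h=i$ whose *weight* $\prod_{\nu=1}^h(-m_{l_{\nu-1}l_\nu})$ is nonzero.

**THEOREM 4:** Let $M$ be a rational P-matrix and let $q$ be rational. The algorithm of Theorem 3 solves (1) in polynomial time in each of the following cases.

(a) $M$ satisfies the hypotheses of Theorem 1 for some partition and some real $W,T,r,s,u$, none of which need be known.

(b) There is an ordering of $N$, which need not be known, such that whenever $j$ precedes $i$, all paths from $j$ to $i$ have weights of the same sign. The sign may depend on $j$ and $i$. This includes Hessenberg matrices and matrices whose undirected graph of nonzero off-diagonal entries is a forest.

Proof: (a) Let $i\in\alpha$ and $j\in\beta$. Increasing $q_i$ increases one component of $b$ and leaves the others fixed. So $S$ can only grow, and $y^*$ can only decrease. By Lemma 2 and uniqueness, $x_j(q)=y_j^*$. Lemma 5 now shows that $D(M)$ has no arc from $\beta$ to $\alpha$. Each strongly connected component therefore lies in $\alpha$ or in $\beta$. Lemma 4 gives the hypothesis of Theorem 3, since (2) holds with $s=0$ and a suitable $r$ whenever $Z_1$ is a K-matrix and $MZ_1$ is a Z-matrix.

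(b) The path expansion of an almost principal minor [15] reads

$$-(M/\gamma)_{ji}\,\det M_{\gamma\gamma}=\sum_{\ell}\mathrm{weight}(\ell)\,\det M_{\gamma\setminus\ell,\,\gamma\setminus\ell}.$$

The sum is over the paths $\ell$ from $j$ to $i$ whose interior indices lie in $\gamma$, and an empty determinant is $1$. All principal minors are positive, so there is no arc $j\to i$ when $j$ precedes $i$. Thus every strongly connected component is a single index, and a positive $1\times1$ matrix is hidden Z.

If $m_{lm}=0$ whenever $m>l+1$, the only possible path from $j$ to $i>j$ is $j,j+1,\dots,i$. This settles the lower Hessenberg case, and reversing the order settles the upper one. In a forest there is at most one path from any index to any other. □
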